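\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\st}{s.t.}

\title{A Shapley-Folkman Lemma for the $k$th Convex Hull\\ and the Sharp Duality Gap under Time Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Time sharing among $m+1$ solutions closes the duality gap of a separable nonconvex problem with $m$ linear constraints. We determine how much of the gap can remain when only $k$ solutions are used. For blocks of dimension $D$ and unit nonconvexity, the worst gap per constraint is asymptotic to $1/(2k)$ when $k\le D/2$. Beyond this point it has order $D^{-1}(D/(D+1))^k$, and we find its leading constant throughout the transition. We also prove an exactly sharp Shapley-Folkman lemma for the $k$th convex hull of a Minkowski sum. Under convex nonlinear constraints the exponential decay disappears: the rate is $k^{-2}$ for scalar blocks and $1/(2k)$ in every higher dimension.
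\end{abstract}

\section{Introduction}

Many estimates in nonconvex optimization rest on the Shapley-Folkman lemma \cite{Starr}. Bi and Tang \cite{BT} refined it using the \emph{$k$th convex hull} $\conv_kS$, which consists of all convex combinations of $k$ points of $S$. The following is a special case of their Theorem~2; see also \cite{LS}.

\begin{theorem}\label{thm:sf}
If $S_1,\dots,S_n\subseteq\RR^m$ and $z\in\conv\sum_iS_i$, then $z\in\sum_i\conv_{s_i}S_i$ for some positive integers $s_i$ with $\sum_i(s_i-1)\le m$.
\end{theorem}

\begin{remark}
Superscripts label vectors and subscripts label their entries. The set of probability vectors with $s$ entries is $\Delta_s$. Logarithms are natural.
\end{remark}

The standard application is to the problem
\begin{equation}\label{eq:primal}
\min\ \sum_{i=1}^nf_i(x^i)\qquad\st\quad\sum_{i=1}^nA_ix^i\le b,
\end{equation}
where $b\in\RR^m$ and each $f_i:\RR^{n_i}\to\RR\cup\{+\infty\}$ is proper and lower semi-continuous with bounded domain. We assume feasibility, and write $p$ and $d$ for the optimal values of \eqref{eq:primal} and its Lagrange dual. The \emph{$l$th nonconvexity} $\rho^l(f)$ is the supremum of
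\[
f\Big(\sum_{j=1}^l\alpha_jx^j\Big)-\sum_{j=1}^l\alpha_jf(x^j)
\]
over $\alpha\in\Delta_l$ and $x^j\in\dom f$. Put $\bar\rho=\max_i\sup_l\rho^l(f_i)$. Improving on \cite{AE}, the authors of \cite{UB} showed that $p-d\le m\bar\rho$. In \cite{BT} this was sharpened to
\begin{equation}\label{eq:bt}
p-d\le\sum_i\rho^{s_i}(f_i)\quad\text{for some $s_i\ge1$ with }\sum_i(s_i-1)\le m.
\end{equation}

In \cite{BT}, the $k$th convex hull is applied to the summands. We ask what happens when it is applied to the sum. For \eqref{eq:primal} this gives the value
\begin{equation}\label{eq:pk}
p_k=\inf\Big\{\sum_{j=1}^k\alpha_j\sum_if_i(x^{ij})\ \Big|\ \sum_{j=1}^k\alpha_j\sum_iA_ix^{ij}\le b,\ \alpha\in\Delta_k,\ x^{ij}\in\dom f_i\Big\}.
\end{equation}
This is time sharing, as used in communication systems \cite{YL}, with only $k$ slots. Equivalently, it is a lottery with $k$ outcomes. The slot lengths $\alpha_j$ can be chosen freely, but all blocks must use the same ones. We have $p_1=p$, and $p_{m+1}=d$ by a Carath\'eodory argument. Between these extremes, applying \cite{UB} to $k$ equally weighted copies of the problem gives
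\begin{equation}\label{eq:equal}
p_k-d\le m\bar\rho/k.
\end{equation}
We know of no better published estimate. Later work allows a perturbation of the constraints \cite{KCA}, constructs solutions efficiently \cite{DA}, or exploits smoothness \cite{DX}, but its gap bounds concern a single solution.

In this paper we find the true worst case. Suppose $\rank A_i\le D$ for an integer $D\ge1$, as holds when $n_i\le D$. Put $\lambda=D/(D+1)$, $q=\min\{k,D\}$ and
\begin{equation}\label{eq:G}
G(k,D)=\begin{dcases*}
\frac1{2k},& if $2k\le D$,\\
\frac uD,& if $2k>D$, where $u\in(0,1]$ solves $ue^{-u/2}=\lambda^k$.
\end{dcases*}
\end{equation}
The solution $u$ exists and is unique because $\lambda^k\le e^{-1/2}$ when $2k>D$. We prove that the least constant $\gamma$ for which $p_k-d\le\gamma m\bar\rho$ always holds lies between $e^{-3/2}G$ and $2eG$, and that $\gamma/G\to1$ uniformly as $q\to\infty$. Thus unequal slots improve \eqref{eq:equal} asymptotically by a factor of two for large blocks, and exponentially for small blocks.

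The closest techniques come from minimum entropy coupling. We use the greedy coupling rule of \cite{KDVH}. We also use two observations from \cite{CKQGK}: a small atom can only be assembled from small weights, and little mass remains once no large atom remains. Geometric decay of the remaining mass is implicit in that literature \cite{Li,Wang}. What is new here is the exact product formula of Section~\ref{sec:lemma}, the function $G$ with its matching lower bound, and the resulting duality gap estimates.

Section~\ref{sec:lemma} proves the Shapley-Folkman lemma for the $k$th convex hull of a sum. Section~\ref{sec:loss} solves the packing problem behind \eqref{eq:G}. Section~\ref{sec:gap} derives the gap bounds, including an extension of \eqref{eq:bt} to every $k$, and Section~\ref{sec:app} applies them to routing and spectrum management. Section~\ref{sec:convex} finds the different rates that govern convex nonlinear constraints.

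\section{Shapley-Folkman Lemma for the $k$th Convex Hull}\label{sec:lemma}

It is convenient to treat weights as items and the entries of a probability vector as bins.

\begin{definition}
A \emph{packing} of finitely many nonnegative weights into $\beta\in\Delta_s$ assigns each weight, undivided, to one of the bins $a=1,\dots,s$, so that bin $a$ receives a total of at most $\beta_a$.
\end{definition}

Starting from the decomposition in Theorem~\ref{thm:sf}, the next result says how much of $z$ can be accounted for by $t$ points of the sum.

\begin{theorem}\label{thm:partial}
Let $z\in\sum_i\conv_{s_i}S_i$, and let $0\le t\le\sum_i(s_i-1)$ be an integer. There are integers $1\le l_i\le s_i$ with $\sum_i(s_i-l_i)=t$ and a number $0\le\theta\le\prod_il_i/s_i$ such that
\[
z\in(1-\theta)\conv_t\sum_iS_i+\theta\sum_i\conv_{l_i}S_i.
\]
For $t=0$, we take $\theta=1$ and omit the first term.
\end{theorem}

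\begin{proof}
Write $z=\sum_i\sum_a\beta^i_av^{ia}$ with $v^{ia}\in S_i$ and $\beta^i\in\Delta_{s_i}$. We create $t$ items one at a time and pack each into every $\beta^i$. At each stage $\beta^i$ has $l_i$ open bins, its other bins are full, and its total free capacity is $\theta$. Initially $l_i=s_i$ and $\theta=1$.

Let $\mu_i\ge\theta/l_i$ be the largest free capacity of an open bin of $\beta^i$. Choose $i^*$ to minimize $\mu_i$ among the indices with $l_i\ge2$. Since $\mu_i=\theta$ when $l_i=1$, an item of weight $\mu_{i^*}$ fits into the open bin with the most room in every $\beta^i$. Put it there, and close the bin just filled in $\beta^{i^*}$. Then $\theta$ is multiplied by at most $(l_{i^*}-1)/l_{i^*}$, while $l_{i^*}$ drops by one. Hence $\theta/\prod_il_i$ never increases.

After $t$ steps, the bins holding each item specify a point of $\sum_iS_i$. The free capacities, divided by $\theta$ if $\theta>0$, specify a point of each $\conv_{l_i}S_i$.
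\end{proof}

\begin{remark}
The procedure is that of \cite{KDVH}. When all $s_i=2$, the bound $\theta\le2^{-t}$ is contained in \cite[Lemma~12]{Li}.
\end{remark}

Every product allowed by Theorem~\ref{thm:partial} is needed for some point.

\begin{lemma}\label{lem:chain}
Let $1\le l_i\le s_i$ be integers and $t=\sum_i(s_i-l_i)$. There are $\beta^i\in\Delta_{s_i}$ such that any $t$ items which can be packed into every $\beta^i$ weigh at most $1-\prod_il_i/s_i$ in total.
\end{lemma}

\begin{proof}
Put $\theta_i=\prod_{h\le i}l_h/s_h$, $t_i=\sum_{h\le i}(s_h-l_h)$ and $\delta_i=\theta_{i-1}/s_i$. Let $\beta^i$ have $s_i-1$ bins of size $\delta_i$ and a last bin of size $1-\theta_{i-1}+\delta_i$. We show by induction that the $t_i$ heaviest items weigh at most $1-\theta_i$. This is clear for $i=0$.

Suppose $j$ of the $t_i$ heaviest items exceed $\delta_i$. If $j\le t_{i-1}$, the induction hypothesis bounds the total by
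\[
1-\theta_{i-1}+(s_i-l_i)\delta_i=1-\theta_i.
\]
If $j>t_{i-1}$, use instead that these $j$ items all lie in the last bin of $\beta^i$. The total is then at most $1-\theta_{i-1}+\delta_i+(t_i-j)\delta_i\le1-\theta_i$.
\end{proof}

Take the $S_i$ to be the standard bases of complementary coordinate subspaces, and $z=(\beta^1,\dots,\beta^n)$. Lemma~\ref{lem:chain} shows that $z\in(1-\theta)\conv_t\sum_iS_i+\theta\conv\sum_iS_i$ with $\theta\in[0,1]$ forces $\theta\ge\prod_il_i/s_i$. For given $s_i$ and $t$, the largest such product is therefore exactly the worst case in Theorem~\ref{thm:partial}.

\section{Characterization of Packing Loss}\label{sec:loss}

Theorem~\ref{thm:partial} collects the remainders of all blocks in one term. In \eqref{eq:pk}, different blocks may put their remainders in different slots, so a finer quantity is needed.

\begin{definition}
For $\alpha\in\Delta_k$ and a probability vector $\beta$, the \emph{packing loss} $w(\alpha,\beta)$ is the least total weight of items $\alpha_j$ that must be rejected so that the others can be packed into $\beta$. Let $r(\beta)+1$ be the number of positive entries of $\beta$. Define
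\[
\Gamma(m,k,D)=\sup\ \min_{\alpha\in\Delta_k}\sum_iw(\alpha,\beta^i),
\]
with the supremum over finite families $\beta^i\in\Delta_{D+1}$ satisfying $\sum_ir(\beta^i)\le m$.
\end{definition}

The function $w$ is jointly lower semi-continuous, since there are finitely many assignments and each is valid on a closed set. Joining two families shows that $\Gamma$ is superadditive in $m$, and clearly $\Gamma\le m$. Hence we can define
\[
\gamma(k,D)=\sup_m\frac{\Gamma(m,k,D)}m=\lim_{m\to\infty}\frac{\Gamma(m,k,D)}m.
\]

\begin{proposition}\label{prop:gamma}
There is an absolute constant $C$ such that, for all $k,D\ge1$,
\[
e^{-3/2}\le\frac{\gamma(k,D)}{G(k,D)}\le2e,\qquad
\Big|\log\frac{\gamma(k,D)}{G(k,D)}\Big|\le\frac{C\log(2q)}q.
\]
\end{proposition}

We prepare the proof with two examples and two lemmas.

\begin{example}\label{ex:simple}
Lay the bins of $\beta$ end to end on $[0,1]$, and cut $[0,1]$ into $k$ equal items. At most $r(\beta)$ items contain a bin boundary in their interior, so $\gamma(k,D)\le1/k$. Next, an item of weight $1/(D+1)$ fits into the largest bin of any $\beta\in\Delta_{D+1}$. It leaves capacities $\lambda\beta'$ with $r(\beta')\le r(\beta)$. Therefore
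\begin{equation}\label{eq:rec}
\gamma(k+1,D)\le\lambda\gamma(k,D).
\end{equation}
Together these give
\begin{equation}\label{eq:simple}
\gamma(k,D)\le\lambda^{k-q}/q\le2eG(k,D).
\end{equation}
The last step is immediate if $2k\le D$. Otherwise use $\lambda^{-q}\le e$, $q\ge D/2$ and $u\ge\lambda^k$.
\end{example}

\begin{example}\label{ex:uniform}
For $s=1,\dots,2k$, let $\beta^s$ be uniform on $s$ bins. An item $\alpha_j>0$ is larger than the bins of $\beta^s$ for at least $2k-1/\alpha_j$ values of $s$. Thus, for every $\alpha\in\Delta_k$,
\[
\sum_{s=1}^{2k}w(\alpha,\beta^s)\ge\sum_{j=1}^k(2k\alpha_j-1)=k.
\]
Since $\sum_sr(\beta^s)=k(2k-1)$, we get $\gamma(k,D)\ge1/(2k-1)$ whenever $2k\le D$.
\end{example}

Define the decreasing, continuously differentiable function
\[
\Psi(v)=\begin{dcases*}\log(1/v)+v/2,& if $0<v\le1$,\\ 1/(2v),& if $v\ge1$.\end{dcases*}
\]
The number $u$ in \eqref{eq:G} satisfies $\Psi(u)=k\log(1+1/D)$. Also,
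\begin{equation}\label{eq:slope}
-v\Psi'(v)\ge\tfrac12\min\{1,1/v\}.
\end{equation}
The first lemma constructs weights that work for all $\beta$ at once.

\begin{lemma}\label{lem:upper}
Let $0<c\le1$ and $k\ge(D+1)\Psi((D+1)c)+\log(1/c)+3$. There is $\alpha\in\Delta_k$ with $w(\alpha,\beta)\le c\,r(\beta)$ for every $\beta\in\Delta_{D+1}$. In particular, $\gamma(k,D)\le c$.
\end{lemma}

\begin{proof}
For $c\le T\le1$, put
\[
\eta(T)=\max\Big\{c+\frac{T-c}{D+1},\ \frac c{1-T+c}\Big\}.
\]
This function increases from $c$ to $1$. Set $T_0=0$, $T_1=c/2$, $T_2=c$, and continue with $T_{j+1}=\min\{1,T_j+\eta(T_j)\}$ until $T_N=1$. The items are the $N$ differences $T_{j+1}-T_j$.

Fix $\beta$ with $r=r(\beta)\ge1$; for $r=0$ there is no loss. Offer the items in decreasing order of $j$. Put each into any bin with enough room, and reject it if there is none. Suppose an item of weight $\omega$ is rejected. Let $W$ be the weight rejected so far, including this item, and $T$ the weight not yet offered. The free capacity is $W+T$, and each bin has less than $\omega$ free. Hence
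\begin{equation}\label{eq:free}
W+T<(r+1)\omega,\qquad W+T\le1.
\end{equation}
We claim that $W\le cr$. If $T<c$, then $\omega=c/2$ and \eqref{eq:free} gives the claim. If $T\ge c$ and $W>cr$, then \eqref{eq:free} gives
\[
\omega>c+\frac{T-c}{r+1},\qquad r+1\le\min\Big\{D+1,\frac{1-T+c}c\Big\}.
\]
These imply $\omega>\eta(T)$, contrary to the construction.

It remains to count the items. For $2\le j\le N-2$,
\[
\int_{T_j}^{T_{j+1}}\frac{dT}{\eta(T)}\ge\frac{\eta(T_j)}{\eta(T_{j+1})}\ge1-\log\frac{\eta(T_{j+1})}{\eta(T_j)}.
\]
Sum over $j$, and put $y=T-c$ and $v=(D+1)c$. We obtain
\[
N-3-\log\frac1c\le\int_0^1\min\Big\{\frac{D+1}{y+v},\frac{1-y}c\Big\}\,dy\le(D+1)\Psi(v),
\]
using the first term of the minimum for $y\le1-v$ and the second elsewhere. Thus $N\le k$, and we add $k-N$ items of weight zero.
\end{proof}

The second lemma shows that little is gained by adapting the weights to the family.

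\begin{lemma}\label{lem:lower}
If $0<c\le1/D$ and $\gamma(k,D)\le c$, then
\[
\Psi(Dc)\le k\log\Big(1+\frac1D\Big)+\frac{\log D+3/2}{D+1}.
\]
\end{lemma}

\begin{proof}
For $\delta>0$, let $\beta(\delta)\in\Delta_{D+1}$ have $\min\{D,\lfloor1/\delta\rfloor\}$ bins of size $\delta$ and a last bin holding the remaining mass. Any other entries are zero. Then $r(\beta(\delta))\le\min\{D,1/\delta\}$. On $(c,\infty)$ consider the finite measure
\[
d\nu=(1+\one_{\delta>cD})\,\delta^{-2}\,d\delta.
\]
It satisfies
\[
\int r(\beta(\delta))\,d\nu\le\int_c^{1/D}\frac{D\,d\delta}{\delta^2}+\int_{1/D}^\infty\frac{d\delta}{\delta^3}+\int_{cD}^\infty\frac{D\,d\delta}{\delta^2}=\frac{D+1}c-\frac{D^2}2.
\]

Sample $\delta_1,\delta_2,\dots$ independently from the normalization of $\nu$. Fix a realization for which the empirical laws of $\beta(\delta_i)$ converge weakly to their common law and the averages of $r(\beta(\delta_i))$ converge to their mean. Since $\gamma\le c$, for each $N$ some $\alpha^N\in\Delta_k$ satisfies
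\[
\sum_{i\le N}w(\alpha^N,\beta(\delta_i))\le c\sum_{i\le N}r(\beta(\delta_i)).
\]
Let $\alpha$ be a limit point of the $\alpha^N$, and put $W(\delta)=w(\alpha,\beta(\delta))$. Because $w$ is bounded and jointly lower semi-continuous, the portmanteau theorem yields
\begin{equation}\label{eq:budget}
\int W\,d\nu\le D+1-cD^2/2.
\end{equation}

Now put
\[
h(\delta)=\frac1\delta\sum_{j:\,\alpha_j\le\delta}\alpha_j,\qquad
\varphi(y)=\begin{dcases*}1/(D+1),& if $0\le y<D$,\\ 1/y,& if $y\ge D$,\end{dcases*}\qquad
\Phi(y)=\int_0^y\varphi.
\]
We have $\varphi\ge1/(D+1)$ on $[D,D+1]$ and $\varphi\le1/(D+1)$ elsewhere. So $\Phi(y+1)-\Phi(y)\le\log(1+1/D)$ for all $y\ge0$. The function $h$ vanishes near zero and tends to zero at infinity. Each positive item makes it jump by one, and $\delta h'=-h$ between jumps. The total decrease of $\Phi(h)$ equals its total increase, so
\begin{equation}\label{eq:potential}
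\int_0^\infty h\varphi(h)\,\frac{d\delta}\delta\le k\log(1+1/D).
\end{equation}

We bound the integrand from below. The items larger than $\delta$ weigh $1-\delta h$ in total. If $\delta>1/D$, none of them fits into $\beta(\delta)$, and $h\le1/\delta<D$. Hence
\begin{equation}\label{eq:large}
(D+1)h\varphi(h)=h\ge\frac{1-W}\delta.
\end{equation}
If $\delta\le1/D$, we claim that
\begin{equation}\label{eq:small}
(D+1)h\varphi(h)\ge D+1-\one_{\delta\le cD}-(1+\one_{\delta>cD})\frac W\delta.
\end{equation}
For $h\ge D$ the left side is $D+1$. For $h<D$ it is $h$. In that case the items larger than $\delta$ can only use the last bin, and they exceed its capacity $1-D\delta$ by $\delta(D-h)>0$. This gives $h\ge D-W/\delta$. It also forces a whole item larger than $\delta$ to be rejected, so $W/\delta\ge1$. These two inequalities imply \eqref{eq:small}.

Integrate \eqref{eq:small} over $(c,1/D]$ and \eqref{eq:large} over $(1/D,\infty)$, against $d\delta/\delta$. By \eqref{eq:potential} and \eqref{eq:budget},
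\begin{align*}
(D+1)k\log(1+1/D)&\ge(D+1)\log\frac1{Dc}-\log D+D-\int W\,d\nu\\
&\ge(D+1)\Psi(Dc)-\log D-1-Dc/2.
\end{align*}
Since $Dc\le1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
We start with the lower bounds. If $2k\le D$, Example~\ref{ex:uniform} gives $\gamma\ge G$. Suppose $2k>D$ and $\gamma<G$. For every $c$ with $\gamma<c<G$, \eqref{eq:slope} and Lemma~\ref{lem:lower} give
\[
\log\frac Gc\le2\big(\Psi(Dc)-\Psi(u)\big)\le\frac{2\log D+3}{D+1}.
\]
The right side is at most $3/2$ for every positive integer $D$. It is $O(\log(2q)/q)$ because $D/2<q\le D$. Let $c\downarrow\gamma$.

The bound $\gamma\le2eG$ is \eqref{eq:simple}. For the finer upper bound, put $K(c)=(D+1)\Psi((D+1)c)$ and $k_0=\lceil(D+1)\log(2D)\rceil\ge D$. First let $k\le k_0$. If $2k\le D$, then $K(G)=k$ and $1/G=2q$. If $2k>D$, then
\[
K(G)\le(D+1)\Psi(u)\le k+k/D,\qquad\log(1/G)\le\log D+k/D.
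\]
In both cases $K(G)+\log(1/G)+3\le k+C_1\log(2q)$ for an absolute constant $C_1$. Since $G\le1/q$, \eqref{eq:slope} gives $-cK'(c)\ge q/(2e)$ on $[G,eG]$. Put $\epsilon=2eC_1\log(2q)/q$. If $\epsilon\le1$, then $c=e^\epsilon G$ either exceeds one or satisfies the hypothesis of Lemma~\ref{lem:upper}, so $\gamma\le e^\epsilon G$. If $\epsilon>1$, then $\gamma\le2eG\le e^{2\epsilon}G$.

Finally let $k>k_0$, so that $q=D$ for both $k$ and $k_0$. The value $u_0$ of $u$ at $k_0$ is at most $e^{1/2}\lambda^{k_0}\le1/D$. By \eqref{eq:rec} and $G(k,D)\ge\lambda^k/D$,
\[
\frac{\gamma(k,D)}{G(k,D)}\le\frac{D\gamma(k_0,D)}{\lambda^{k_0}}=e^{u_0/2}\,\frac{\gamma(k_0,D)}{G(k_0,D)},
\]
and the previous case completes the proof.
\end{proof}

\section{Bounding Duality Gap under Time Sharing}\label{sec:gap}

Our main result identifies $\Gamma$ as the worst duality gap, so Proposition~\ref{prop:gamma} gives the estimates announced in the introduction.

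\begin{theorem}\label{thm:main}
Let \eqref{eq:primal} be feasible, with $\rank A_i\le D$ for all $i$ and $\bar\rho<\infty$.
\begin{enumerate}[label=(\alph*)]
\item We have
\[
0\le p_k-d\le\Gamma(m,k,D)\,\bar\rho\le\gamma(k,D)\,m\bar\rho.
\]
For all $m,k,D$, the constant $\Gamma(m,k,D)$ is the least possible, even for concave piecewise linear $f_i$ on simplices of dimension at most $D$.
\item Either $p_k=d$, or there are integers $1\le l_i\le s_i\le D+1$ with $\sum_i(s_i-1)\le m$ and $\sum_i(s_i-l_i)=k-1$ such that
\[
p_k-d\le\Big(\prod_i\frac{l_i}{s_i}\Big)\sum_i\rho^{l_i}(f_i).
\]
\item The second nonconvexities alone give the optimal order:
\[
p_k-d\le\frac{m\lambda^{k-q}}q\max_i\rho^2(f_i)\le2e\,G(k,D)\,m\max_i\rho^2(f_i).
\]
\end{enumerate}
\end{theorem}

Part (b) gives \eqref{eq:bt} at $k=1$ and a zero gap at $k=m+1$.

A \emph{mixture} consists, for each $i$, of finitely many points $v^{ia}\in\dom f_i$ and a probability vector $\beta^i$. Its cost is $\sum_{i,a}\beta^i_af_i(v^{ia})$, and it is feasible if $\sum_{i,a}\beta^i_aA_iv^{ia}\le b$. The next lemma is a standard form of the arguments in \cite{UB,BT}. It does not require $\bar\rho<\infty$.

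\begin{lemma}\label{lem:mixture}
Every feasible mixture costs at least $d$. If \eqref{eq:primal} is feasible, some feasible mixture costs $d$ and has support sizes $s_i\le\rank A_i+1$ with $\sum_i(s_i-1)\le m$.
\end{lemma}

\begin{proof}
The first claim follows by averaging the Lagrangian. For the second, we use that $\epi f^{**}=\conv\epi f$ for a proper lower semi-continuous $f$ with bounded domain \cite[Lemma~X.1.5.3]{HL}. Replace each $f_i$ in \eqref{eq:primal} by $f_i^{**}$, which leaves the dual unchanged. The optimal value, as a function of $b$, is now proper and convex. By compactness it is lower semi-continuous and is attained when finite. It therefore equals its biconjugate, whose value at $b$ is $d$. Decomposing a minimizer in the sets $\conv\epi f_i$ gives a feasible mixture of cost $d$.

In each block, keep the points and the value of $\sum_a\beta^i_aA_iv^{ia}$ fixed, and minimize the cost over $\beta^i$. A vertex solution of this linear program has at most $\rank A_i+1$ positive entries. Discard the unused points and minimize over all feasible mixtures on the remaining ones. A vertex solution now has at most $m+n$ positive entries.
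\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A feasible point of \eqref{eq:pk} is a feasible mixture, so $p_k\ge d$. Take the mixture of Lemma~\ref{lem:mixture}.

(a) Fix $\alpha\in\Delta_k$ and an optimal packing into each $\beta^i$. If item $j$ lies in bin $a$ of $\beta^i$, set $x^{ij}=v^{ia}$. The free capacities of $\beta^i$ add up to $w_i=w(\alpha,\beta^i)$. For each rejected item, let $x^{ij}$ be the barycenter of the $v^{ia}$ weighted by these capacities, or any $v^{ia}$ if $w_i=0$. The mean of block $i$ is unchanged and its cost rises by at most $w_i\bar\rho$. Minimizing over $\alpha$ gives the upper bound.

For sharpness, take a family admissible in the definition of $\Gamma$. Discard zero entries and vectors with $r(\beta^i)=0$, so that $\beta^i\in\Delta_{r_i+1}$ with $1\le r_i\le D$ and $\sum_ir_i\le m$. Let $x^i$ range over $\Delta_{r_i+1}$, parametrized by its first $r_i$ entries. Impose $x^i_a\le\beta^i_a$ for $a\le r_i$, and add trivial constraints to reach $m$. For $M>0$, put
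\[
f_i(x)=\min\Big\{1,\ M\big(1-\max_{a\le r_i+1}x_a\big)\Big\}+M\sum_{a\le r_i}(\beta^i_a-x_a).
\]
The first term is concave with values in $[0,1]$ and the second is affine, so $\bar\rho\le1$. The mixture with weights $\beta^i$ on the vertices shows $d\le0$. The choice $x^i=\beta^i$ shows $p_k\le n$.

Let $M\to\infty$ along a sequence for which minimizers of \eqref{eq:pk} converge to some $(\alpha,x^{ij})$. For each minimizer, the time average of the second term of $f_i$ lies in $[0,n]$. Together with the constraints, this forces $\sum_j\alpha_jx^{ij}=\beta^i$ in the limit. Hence the slots in which $x^{ij}$ is a vertex form a packing into $\beta^i$. In the other slots, the first term tends to one. Thus $\liminf p_k\ge\sum_iw(\alpha,\beta^i)$, which proves sharpness.

(b) Apply Theorem~\ref{thm:partial} to $S_i=\{(A_ix,f_i(x))\mid x\in\dom f_i\}$ and the point given by the mixture, with $t=\min\{k-1,\sum_i(s_i-1)\}$. The $t$ points of $\sum_iS_i$ supply $t$ slots. In one more slot, of length $\theta$, use the barycenter of the $l_i$ remaining points of each block. The extra cost is at most $\theta\sum_i\rho^{l_i}(f_i)$. If $t<k-1$, every $l_i$ is one and this cost is zero.

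(c) For $j=1,\dots,k-q$, put an item of weight $\lambda^{j-1}/(D+1)$ into the bin of each $\beta^i$ with the most room. It fits because the free capacity is $\lambda^{j-1}$. Lay the remaining capacities end to end, cut them into $q$ equal slots, and use the barycenter in each. Merging points two at a time shows $\rho^l(f_i)\le(l-1)\rho^2(f_i)$. So a slot overlapping $l$ bins adds at most $(l-1)\rho^2(f_i)\lambda^{k-q}/q$ to the cost. The numbers $l-1$ in block $i$ add up to at most $s_i-1$. Sum over $i$ and use \eqref{eq:simple}.
\end{proof}

The weights in Lemma~\ref{lem:upper} and Example~\ref{ex:simple} do not depend on the mixture. The upper estimates of Proposition~\ref{prop:gamma} are therefore achieved with slot lengths fixed in advance, which each block fills on its own. The lower estimates hold even when the lengths are optimized for the problem.

The constant $\gamma$ describes the limit of many constraints. For finite $m$, Section~\ref{sec:lemma} determines $\Gamma$ within a factor linear in $m$.

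\begin{corollary}\label{cor:finite}
For $1\le k\le m$, let $R$ be the maximum of $\prod_il_i/s_i$ over finite lists of integers $1\le l_i\le s_i\le D+1$ with $\sum_i(s_i-1)\le m$ and $\sum_i(s_i-l_i)=k$. Then
\[
R\le\Gamma(m,k,D)\le2(m-k+1)R.
\]
\end{corollary}

\begin{proof}
Use the family of Lemma~\ref{lem:chain} for a maximizing list. For any $\alpha\in\Delta_k$ and optimal packings, the items rejected by no block weigh at most $1-R$. Hence $\sum_iw(\alpha,\beta^i)\ge R$.

In Theorem~\ref{thm:main}(b), at most $\sum_i(l_i-1)\le m-k+1$ indices have $l_i\ge2$. If there is one, decreasing it by one gives a list admissible for $R$ and at most halves the product. So $p_k-d\le2R(m-k+1)\bar\rho$, and the sharpness in part (a) gives the upper bound.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Routing with Few Configurations}

Consider the single-path utility maximization problem of \cite[Section~5.1]{BT}, with $L$ links and at most $K$ paths per user. For logarithmic utility, $f_i(x)=-\log\max_ax_a$ on a box, and $\rho^2(f_i)\le\log2$ by \cite[Example~2]{BT}. Suppose the network alternates among $k$ configurations and the link capacities bound the time-averaged loads. Each configuration can be taken to be single-path, since deleting all but a user's largest flow preserves that user's utility.

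The routing matrices have rank at most $K$. For $k\ge K$, Theorem~\ref{thm:main}(c) gives
\[
p_k-d\le\frac{L\log2}K\Big(\frac K{K+1}\Big)^{k-K}.
\]
Thus $O(K\log(2+L/\epsilon))$ configurations bring the time-averaged total utility within $\epsilon$ of the dual bound, for any number of users. With $L=1000$ and $K=3$, for instance, $38$ configurations leave a gap below $0.01$. Carath\'eodory's theorem would use $1001$ configurations to close the gap exactly.

\subsection{Spectrum Management with Few Time Slots}

The model of \cite[Section~5.2]{BT} has $L$ power budgets and $N$ tones, with powers in $[0,1]$ and noise levels in $[\sigma,1]$. By \cite[Example~3]{BT}, each tone contributes a function whose second nonconvexity is at most $N^{-1}\log(2/\sigma)$. Suppose each tone is open to at most $D$ users and the budgets bound the average power. Then
\[
p_k-d\le\frac L{N\min\{k,D\}}\Big(\frac D{D+1}\Big)^{\max\{k-D,0\}}\log\frac2\sigma.
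\]
The rate of decay is set by the number of users who can share a tone, however many users the system has.

\section{Extension to Convex Constraints}\label{sec:convex}

Replace $A_ix$ in \eqref{eq:primal} and \eqref{eq:pk} by $g_i(x)$, where $g_i:\RR^{n_i}\to\RR^m$ has convex components. The bound \eqref{eq:bt} survives this change \cite[Section~6]{BT}. Under time sharing, however, the two kinds of constraints behave very differently. Let $\kappa(k,D)$ be the supremum of $(p_k-d)/m$ over all feasible problems of this form with $n_i\le D$ and $\bar\rho\le1$.

\begin{theorem}\label{thm:convex}
For every $k\ge1$ and $D\ge2$, with $C$ as in Proposition~\ref{prop:gamma},
\[
\frac1{8k^2}\le\kappa(k,1)\le\frac{12}{k(k+1)},\qquad
\frac1{2k+1}\le\kappa(k,D)\le\frac{e^{C\log(2k)/k}}{2k}.
\]
\end{theorem}

\begin{proof}
Introduce variables $y^i$, restrict the domain of block $i$ by $y^i=g_i(x^i)$, and impose $\sum_iy^i\le b$. This problem has the form \eqref{eq:primal} and the same dual. By Lemma~\ref{lem:mixture}, $d$ is the least cost of a feasible mixture, and it is attained with $\sum_i(s_i-1)\le m$.

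\emph{Upper bound for $D\ge2$.} Passing to barycenters does not increase the average of a convex function. So the construction in Theorem~\ref{thm:main}(a) stays feasible and gives $p_k-d\le m\gamma(k,\max\{m,2k\})$. Apply Proposition~\ref{prop:gamma}.

\emph{Lower bound for $D\ge2$.} For each $s=1,\dots,2k$, take a block whose domain is the convex hull of $s$ distinct points on a circle. Its cost is zero at these points and one elsewhere in the domain. For each point, choose an affine function $\ell$ that equals one there and is nonpositive at the other $s-1$ points, and impose $\max\{0,\ell\}\le1/s$. There are $m=k(2k+1)$ constraints. The uniform mixtures are feasible, so $d\le0$, and their barycenters form a feasible solution. In any feasible schedule, the slots that block $s$ spends at its $s$ points form a packing into $s$ equal bins. Example~\ref{ex:uniform} gives $p_k\ge k$.

\emph{Upper bound for $D=1$.} Consider one block of the optimal mixture, with cost function $f$ and support $v^0<\dots<v^r$, where $r\ge1$. Call these points atoms. The piecewise linear interpolant of $f$ at the atoms is concave. Otherwise, moving a little mass from two atoms to one between them, with the mean fixed, would keep the mixture feasible and lower its cost. Subtract the chord through the extreme atoms from the interpolant, and call the result $\psi$. Then $0\le\psi\le1$, so $\psi$ has total variation at most two.

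Use the weights $\alpha_j=2j/(k(k+1))$ in every block, and offer them in decreasing order of $j$ as in Lemma~\ref{lem:upper}. If item $j$ is rejected, \eqref{eq:free} gives $\sum_{l<j}\alpha_l<r\alpha_j$, so $j\le2r$. Every rejected item therefore weighs at most $\omega=4r/(k(k+1))$.

Regard the free capacities as a measure on the atoms. Cut it from left to right into pieces whose masses are the rejected weights. The supports of the pieces span intervals $I_j$ with disjoint interiors and with atoms as endpoints. Let $x^j\in I_j$ be the barycenter of piece $j$. If two of the $x^j$ are not atoms, then an atom lies between them. Move them toward each other, keeping their weighted mean fixed, until one reaches an atom. Repeat until at most one is not an atom. Each $x^j$ stays in $I_j$, the mean is preserved, and no convex average increases.

The average of $\psi$ has risen by at most $\omega$ times the sum of its oscillations on the $I_j$, hence by at most $2\omega$. At the one point that may not be an atom, $f$ exceeds the interpolant by at most one. The cost of the block thus rises by at most $3\omega=12r/(k(k+1))$. Sum over the blocks.

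\emph{Lower bound for $D=1$.} Let $s=2k$ and $M>1$. Use one block on $[M,M^s]$, with $f(M^a)=a/s$ for $a=1,\dots,s$ and $f=1$ elsewhere on this interval. Impose the $m=2k-1$ constraints
\[
\max\{0,\,1-x/M^{a+1}\}\le a/s,\qquad a=1,\dots,s-1.
\]
The point $M^s$ is feasible. So is the uniform mixture of the points $M^a$, which gives $d\le\frac12+\frac1{4k}$.

Order the slots of a feasible schedule by nondecreasing cost. If $f(x^j)=a/s<1$, the first $j$ slots use points at most $M^a$. Constraint $a$ then gives $f(x^j)\ge(1-1/M)\sum_{l\le j}\alpha_l$, which also holds when $f(x^j)=1$. Hence
\[
\sum_j\alpha_jf(x^j)\ge\Big(1-\frac1M\Big)\frac{1+\sum_j\alpha_j^2}2\ge\Big(1-\frac1M\Big)\Big(\frac12+\frac1{2k}\Big).
\]
Letting $M\to\infty$ gives $\kappa(k,1)\ge1/(4k(2k-1))\ge1/(8k^2)$.
\end{proof}

\section{Conclusion}

The $k$th convex hull of a Minkowski sum interpolates between a separable problem and its dual. Two facts control the gap along the way: the blocks share a budget of $m$ extra support points, and their mixtures must be assembled from one common list of weights. For linear constraints, the resulting packing problem gives the worst gap per constraint within an absolute factor for all $k$ and $D$, and gives its leading constant when both are large. For convex nonlinear constraints, even scalar blocks rule out exponential decay. We have not found the exact value of $\gamma(k,D)$ for fixed $k$ and $D$, and the factor $2(m-k+1)$ in Corollary~\ref{cor:finite} remains to be closed.

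\end{document}
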